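# Estimating Absolute Fold Changes from Cross-Contaminated Sequencing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fold changes in the mean of a nonnegative multivariate outcome that is rescaled by unknown sample- and category-specific factors and mixed, in batches of $m$ samples, by unknown invertible matrices. This describes microbiome sequencing with well-to-well contamination. Even without mixing, such data identify log fold changes only up to a common constant. We show that contamination can remove this ambiguity. Suppose that each batch leaks into one control library, on top of a background, and that the unknown amounts leaked and the unknown background are independent of the specimens. Then absolute fold changes are identifiable, and we construct a root-$n$ asymptotically normal estimator. It needs no load measurement, known standard, reference taxon or parametric distribution for abundances, and the mixing within batches may be adversarial. Without a control, we find a sharp threshold for centered fold changes. They can be estimated at a uniform polynomial rate when specimens contain more than $m$ taxa and their compositions have bounded densities. With at most $m$ taxa, arbitrarily little contamination destroys identifiability.

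## 1 Introduction

Sequencing studies of microbial communities ask which taxa become more or less abundant with a disease, treatment or environment. The data reflect abundance only indirectly. Each sample is rescaled by an unknown factor, each taxon is detected with unknown efficiency (McLaren et al., 2019), and material moves between samples that are processed together (Minich et al., 2019). Clausen et al. (2024) analyzed the first two distortions. They showed that log fold changes in mean abundance are identifiable up to a constant shared by all taxa, and no further. They also singled out cross-sample contamination as an error that their method does not address.

In this paper, we treat these two limitations together. Invertible mixing within a batch preserves the linear span of its samples, and we base estimation on these spans. Leakage out of a batch carries information about scale, because a droplet of a dense specimen contains more cells than a droplet of a dilute one.

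Existing approaches to absolute abundance add quantitative measurements (Williamson et al., 2022) or known spike-ins (Stämmler et al., 2016). Hopkins et al. (2025) identify uncentered fold changes when the sample scaling is independent of the covariates and, given the covariates, of the abundances. We leave the scaling unrestricted. That mixtures carry information about scale has been noticed before: Parsons et al. (2015) use it for mixtures prepared in known proportions, and Davis et al. (2018) use the inverse relation between contaminant frequency and DNA concentration. In our setting the proportions and the background are unknown and random, and the background may share all its taxa with the specimens.

Existing approaches to cross-sample contamination include SCRuB, which fits a parametric model using controls and plate positions (Austin et al., 2023). General unmixing methods rely on sparse sources (Spielman et al., 2012) or on many observations with one mixing matrix (Comon, 1994). We allow dense sources and a new matrix for every batch. The closest geometric result that we know is that a stationary Poisson hyperplane process is determined by its intersection process (Hug et al., 2015, Theorem 4.4).

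Section 2 states the model and the identifiability results. Section 3 constructs the estimators, Section 4 gives their asymptotic properties, and Section 5 treats testing. Section 6 discusses limitations. Proofs are in the Supporting Information (SI).

## 2 Model

### 2.1 Motivation

Specimens are processed in batches $b=1,\dots,n$, each with wells $i=1,\dots,m$. A specimen has covariates $X_{bi}\in\mathbb R^p$, including an intercept, and unobserved concentrations $W_{bi}\in\mathbb R^J_{\ge0}$. Following Clausen et al. (2024), the target is $\beta\in\mathbb R^{p\times J}$ in

$$\log\mathbb E[W_j\mid X]=X^T\beta^j. \tag{1}$$

Here $\beta^j$ is a column of $\beta$. The rows are $\beta_0,\dots,\beta_{p-1}$, and $\beta_0$ holds the intercepts. For $k\ge1$ we call $\beta_{kj}$ an *absolute* log fold change. We call $\beta_{kj}-g(\beta_k)$ a *centered* one, where $g$ is a centering function such as a smoothed median. Centered fold changes cannot distinguish a treatment that halves every taxon from one that does nothing.

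### 2.2 Model statement and parameter identifiability

**Assumption 1.** The pairs $(X_{bi},W_{bi})$ are i.i.d., with $W\ne0$ almost surely and $\mathbb E\|W\|<\infty$.

Let $\tilde W=\operatorname{diag}(e^{\delta})W$, where $\delta\in\mathbb R^J$ holds the unknown detection effects. An uncontaminated library would have composition $u=\tilde W/\mathbf 1^T\tilde W$. Bold capitals denote the $m\times J$ matrices that have the corresponding vectors as rows.

The libraries of batch $b$ are the rows of $\operatorname{diag}(e^{z_b})\mathbf A_b\tilde{\mathbf W}_b$. The scalings $z_b$ and the nonnegative invertible matrix $\mathbf A_b$ are unknown, and **may depend on all covariates and abundances in any way**. The library compositions $q_{b1},\dots,q_{bm}$ satisfy

$$\mathbf Q_b=\mathbf B_b\mathbf U_b \tag{2}$$

for an invertible stochastic matrix $\mathbf B_b$. If at most a fraction $\epsilon<1/2$ of each library is foreign, invertibility is automatic and $\|\mathbf B_b^{-1}\|_\infty\le1/(1-2\epsilon)$. By (2), the libraries reveal the subspace

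$$H_b=\operatorname{span}(q_{b1},\dots,q_{bm})=\operatorname{span}(\tilde W_{b1},\dots,\tilde W_{bm}).$$

Identifiability refers to the joint law of covariates and library compositions. Finite sequencing depth enters in Section 4.

**Assumption 2.** Each batch has a control library with composition

$$q_{b0}\ \propto\ V_b+\sum_{i=1}^m a_{bi}\tilde W_{bi}. \tag{3}$$

The pairs $(V_b,a_b)\in\mathbb R^J_{\ge0}\times\mathbb R^m_{\ge0}$ are i.i.d. with unknown law, are independent of the specimens, and satisfy $\Pr(a_b\ne0)>0$.

We interpret $a_{bi}$ as a volume transferred before any normalization of DNA concentration, and $V_b$ as background. The two may be dependent.

***Example 1:*** *A negative control contains reagent DNA $V_b$ and receives droplets from nearby wells. The model applies when droplet volumes are unrelated to the specimens and reagent DNA is negligible in the specimen libraries.*

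***Example 2:*** *An investigator combines unmeasured aliquots from the batch with an aliquot of an unrelated specimen, and sequences the pool. The unrelated specimen supplies $V_b$ and is never sequenced alone. The case $m=1$ is allowed.*

Write $\rho_F(v)$ for the Euclidean distance from $v$ to a subspace $F$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $F$ be the span of $m+1$ independent copies of $\tilde W$, drawn independently of $(V,a)$. Suppose that almost surely $\dim F=m+1$ and*

$$\mathbb E\big[(\|V\|+\|a\|)/\rho_F(V)\mid F\big]<\infty.$$

*Then $x\mapsto\mathbb E[\tilde W\mid X=x]$ is identifiable up to one positive constant. In particular, under (1) with $\mathbb EXX^T$ nonsingular, every absolute log fold change is identifiable.*

The integrability condition holds, for instance, if $\|a\|/\|V\|$ is bounded and the composition of $V$ has a bounded density on a face of the simplex with at least $m+3$ taxa.

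Without a control, multiplying $W$ by $e^{\alpha^TX}$ leaves $u$ unchanged, so only centered fold changes are available. We then define the target by

$$\mathbb E[u_j\mid X]=\frac{\exp(X^T\beta^{\star j})}{\sum_{j'}\exp(X^T\beta^{\star j'})},\qquad \beta^{\star J}=0. \tag{4}$$

This is the mean model of Clausen et al. (2024) for uncontaminated multinomial counts whose library sizes are independent of $u$ given $X$.

Let $\lambda$ be the sum of the uniform distributions on all faces of the simplex that have more than $m$ taxa. A law with a $\lambda$-density may have zeros and dependence between taxa.

**Theorem 2.** *Let Assumption 1 hold, with no control library.*

*(a) If $J>m\ge2$, the law of $(X,u)$ is identifiable among laws under which $u$ has a $\lambda$-density. Hence so are the centered fold changes in (4), if $\mathbb EXX^T$ is nonsingular.*

*(b) Let $m\ge3$, $2\le J\le m$ and $0<\epsilon<1/2$, and let there be one binary covariate. There are two models with the same law of covariates and library compositions, such that the centered fold changes all vanish in one and do not all vanish in the other. In both, $u$ has a bounded density on the simplex and at most a fraction $\epsilon$ of each library is foreign.*

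For comparison, a standard plate has 96 wells, and the data analysis of Clausen et al. (2024) has $J=845$.

## 3 Estimation

### 3.1 Estimation with a control library

For distinct batches $b,c,l$, put $F=H_b+H_c+H_l$. Let $\gamma\in[0,1]$ be the volume of the parallelepiped formed by orthonormal bases of the three spaces, so that $\gamma>0$ exactly when their sum is direct. If $\gamma=0$, set $w(b,c,l)=0$. Otherwise let $\Pi$ be the projection onto $H_b$ along $H_c+H_l+F^\perp$, and set

$$w(b,c,l)=\gamma\,\Pi\left(\frac{q_{b0}}{\rho_F(q_{b0})}-\frac{q_{l0}}{\rho_F(q_{l0})}\right). \tag{5}$$

Division by $\rho_F$ expresses each control in units of its own background. The subtraction removes the background on average, and $\Pi$ removes the specimens of batch $l$. What remains measures the abundance in batch $b$, times an unknown factor that is symmetric in the three spaces.

Thus $w(b,c,l)$ and $w(c,b,l)$ form a paired comparison of two batches. We combine these comparisons through a balance equation, as in the Rank Centrality method of Negahban et al. (2017). For $b\ne c$, define

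$$\hat w_{bc}=\frac1{n-2}\sum_{l\ne b,c}w(b,c,l),\qquad \hat d_b=\frac1{n-1}\sum_{c\ne b}\mathbf 1^T\hat w_{cb},\qquad \hat T_{bc}=\frac{\mathbf 1^T\hat w_{bc}}{(n-1)\hat d_b}.$$

Put $\hat T_{bb}=0$ and $\hat M=I-\hat T+n^{-1}\mathbf 1\mathbf 1^T$, and compute

$$\hat\pi=\hat M^{-1}\mathbf 1,\qquad \hat\Omega_b=\frac{1}{(n-1)\hat d_b}\sum_{c\ne b}\hat w_{bc}\hat\pi_c. \tag{6}$$

The vector $\hat\Omega_b$ stands in for the average absolute abundance in batch $b$. For a compact set $\Theta\subset\mathbb R^p$, our estimator is

$$\hat\beta^j=\arg\min_{\theta\in\Theta}\sum_{b=1}^n\Big(\hat\Omega_{bj}-\frac1m\sum_{i=1}^m e^{X_{bi}^T\theta}\Big)^2. \tag{7}$$

It is set arbitrarily if (6) is undefined. No smoothing is involved, and no mixing matrix is estimated. With count data, each $q$ is replaced by the observed read proportions.

### 3.2 Estimation without a control library

Call $G\in\mathbb R^{m\times J}$ *admissible* if its columns have norm at most one and any $m+1$ of them are affinely independent. If $u$ has a $\lambda$-density, then $Gu$ has a density on the unit ball of $\mathbb R^m$, which is bounded if the $\lambda$-density is. By (2), the hyperplane $P_b$ through $Gu_{b1},\dots,Gu_{bm}$ is also the hyperplane through $Gq_{b1},\dots,Gq_{bm}$. Let $\hat P_b$ be a hyperplane through the projected read proportions.

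Write hyperplanes as $P=\{y:\theta^Ty=t\}$, with measure $dP=\frac12d\theta\,dt$ on $S^{m-1}\times\mathbb R$. For a density $h$, let $\phi_h$ be the density of the hyperplane through $m$ independent draws from $h$. For covariate $k$, scaled to lie in $[-1,1]$, give batch $b$ the weight $\chi_b=\prod_i(2+X_{bik})$, and let

$$\hat f=\arg\min_{h\in\mathcal G}\ \int\phi_h^2\,dP-2\,\frac{\sum_b\chi_b\,\phi_h(\hat P_b)}{\sum_b\chi_b}. \tag{8}$$

The finite set of densities $\mathcal G$ is specified in the SI.

The mean of $\hat f$ estimates $G\,\mathbb E[(2+X_k)u]/\mathbb E[2+X_k]$. We repeat this for every $k$, including the intercept, and for a fixed finite set of admissible matrices whose rows span $\mathbb R^J$. Estimating $\mathbb EX$ by its sample mean and solving the resulting linear equations by least squares gives an estimate $\hat\Psi$ of $\Psi=\mathbb E[Xu^T]$. Finally, $\tilde\beta$ maximizes

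$$\operatorname{tr}(\beta^T\hat\Psi)-\frac1{nm}\sum_{b,i}\log\sum_j\exp(X_{bi}^T\beta^j) \tag{9}$$

over a compact convex set $\Theta^\star$ of matrices with last column zero.

## 4 Asymptotic properties

Throughout, $m$, $J$ and $p$ are fixed and the number of batches grows.

**Assumption 3.** The entries of $X$ lie in $[-1,1]$, and $\mathbb EXX^T$ is positive definite.

**Assumption 4.** Given all other variables, the counts of each library are multinomial, with its composition as probability vector and with at least $N$ reads. Also $\|\mathbf B_b^{-1}\|_\infty\le L$ for all $b$.

Let $\beta^\circ$ equal $\beta$, except that its intercepts are $\beta_{0j}+\delta_j-\log\mathbb E\,\mathbf 1^T\tilde W$. Its remaining entries are the absolute log fold changes. Our main result shows that these can be estimated at the parametric rate.

**Theorem 3.** *Let (1) and Assumptions 1–3 hold, with each column of $\beta^\circ$ in the interior of $\Theta$.*

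*(a) Suppose that the support of $W$ spans at least $3m$ dimensions and that $\mathbb E\,\rho_F(q_{10})^{-6}<\infty$ for $F=H_1+H_2+H_3$. If the library compositions are observed, then*

$$\sqrt n\,(\hat\beta-\beta^\circ)\overset{\mathcal D}{\longrightarrow}\mathcal N(0,\Sigma),$$

*where $\Sigma$ does not depend on the scalings $z_b$ or the matrices $\mathbf A_b$.*

*(b) Let $\sigma$ be the $(3m+1)$-th singular value of the matrix whose rows are $q_{10}$ and the $3m$ vectors $u_{bi}$ with $b\le3$. If $\mathbb E\sigma^{-8}<\infty$, Assumption 4 holds and $N/n\to\infty$, then the estimator computed from counts has the same limit.*

The moment condition in (b) implies both conditions in (a). It holds, for example, when $a$ is bounded, $\|W\|$ and $\|V\|$ are bounded above and away from zero, and the compositions of $\tilde W$ and $V$ have bounded densities on faces with at least $3m+9$ taxa.

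The next result makes Theorem 2(a) quantitative. It assumes no smoothness.

**Theorem 4.** *Let $J>m\ge2$, and let (4) and Assumptions 1, 3 and 4 hold with $\beta^\star\in\Theta^\star$. Suppose that $u$ has a $\lambda$-density bounded by $L$. Then*

$$\mathbb E\|\tilde\beta-\beta^\star\|\le C\,\min(n,N)^{-1/(8m+8)},$$

*where $C$ depends only on $m,J,p,L,\Theta^\star$ and the smallest eigenvalue of $\mathbb EXX^T$.*

The same rate follows for the centered fold changes under any Lipschitz centering function.

## 5 Inference

Theorem 3 permits a test of $H_0:\beta_{kj}=0$, which cannot be tested in the model of Clausen et al. (2024). One can avoid estimating $\Sigma$ by the grouping method of Ibragimov and Müller (2010). Split the batches into a fixed number $R\ge2$ of equal groups, and compute $\hat\beta_{kj}$ in each. The estimates are asymptotically independent and normal with a common variance. If this variance is positive, their one-sample $t$ statistic converges to $t_{R-1}$ under $H_0$. Inverting the test gives confidence intervals for absolute fold changes.

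## 6 Discussion

We have shown that leakage into a control can identify the constant that centering discards, even under arbitrary invertible mixing of the specimens. The resulting estimator requires only the mean model (1), an independence condition on the leakage, and nondegeneracy and moment conditions. When there is no control, the batch size marks the threshold for identifying centered fold changes.

The results have several limitations. Independence in Assumption 2 could fail if, for example, specimen viscosity affects droplet volume. Our asymptotics count batches and use variation in covariates between batches, so designs that balance every batch exactly are not covered. Detection effects must be common to all batches, and multinomial sampling is the only noise that we allow after mixing. The estimator of Section 3.2 is not computationally practical, and we do not claim that its exponent is optimal. We report no simulations or data analysis, so performance with few batches remains to be studied.

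## 7 SI: Proofs of identifiability results

Below, $C$ denotes a positive constant that may change from line to line.

Let $\mathcal X_b$ be the unordered collection of covariates in batch $b$, and let $\mu(x)=\mathbb E[\tilde W\mid X=x]$. By exchangeability,

$$\omega(\mathcal X_b,H_b)=\mathbb E[\tilde W_{bi}\mid\mathcal X_b,H_b]$$

does not depend on $i$. It is a nonzero nonnegative vector in $H_b$, and

$$\mathbb E[\omega(\mathcal X_b,H_b)\mid\mathcal X_b]=\frac1m\sum_i\mu(X_{bi}). \tag{10}$$

For a subspace $F$, define $\nu(F)=\mathbb E[V/\rho_F(V)]$ and $\kappa(F)=\mathbb E[\mathbf 1^Ta/\rho_F(V)]>0$. If $F\supseteq H_b$, the leaked material does not change the distance to $F$, so

$$\frac{q_{b0}}{\rho_F(q_{b0})}=\frac{V_b+\sum_ia_{bi}\tilde W_{bi}}{\rho_F(V_b)}.$$

Take a regular conditional law of the specimens given $(\mathcal X_b,H_b)$ and use Assumption 2. For almost every $(\mathcal X,H)$, and simultaneously for all $F\supseteq H$,

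$$\mathbb E\Big[\frac{q_{b0}}{\rho_F(q_{b0})}\,\Big|\,\mathcal X_b=\mathcal X,\,H_b=H\Big]=\nu(F)+\kappa(F)\,\omega(\mathcal X,H). \tag{11}$$

All terms are nonnegative, so one side is finite exactly when the other is.

**Proof of Theorem 1.** Let primes refer to a second model that satisfies Assumptions 1 and 2 and has the same observable law. Draw $m+1$ specimens from the first model, with span $F$. Omitting specimen $i$ gives a pair $(\mathcal X^{(i)},H^{(i)})$ distributed as $(\mathcal X_1,H_1)$. Write $\omega_i$ and $\omega_i'$ for the values of $\omega$ and $\omega'$ at this pair.

The left side of (11) is the same in both models, and it is finite. Therefore

$$\nu(F)-\nu'(F)=\kappa'(F)\,\omega_i'-\kappa(F)\,\omega_i\in H^{(i)}\qquad\text{for every }i.$$

The specimens are linearly independent, so $\bigcap_iH^{(i)}=\{0\}$. Hence $\omega_i'=s\,\omega_i$ for all $i$, where $s=\kappa(F)/\kappa'(F)$.

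For each $i$, the variable $s=\mathbf 1^T\omega_i'/\mathbf 1^T\omega_i$ is a function of the specimens other than $i$. The Efron–Stein inequality, applied to $\arctan s$, shows that $s$ is almost surely constant. By (10), the i.i.d. vectors $\mu'(X_{1i})-s\mu(X_{1i})$ sum to zero almost surely, so each is zero. The constants $s$ and $e^{\delta_j}$ cancel from fold changes. ∎

For Theorem 2 we use three published results. Let $\Delta(y_1,\dots,y_m)$ be $(m-1)!$ times the $(m-1)$-dimensional volume of the simplex with these vertices.

1. The affine Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.7) states that $\int_{(\mathbb R^m)^m}\psi=\int\big(\int_{P^m}\psi\,\Delta\big)dP$ for measurable $\psi\ge0$. Thus $\phi_f(P)=\int_{P^m}\Delta\prod_if(y_i)$.

2. If the zonoids $Z_i\subset\mathbb R^m$ have support functions $v\mapsto\frac12\int|v^Tx|\,d\mu_i(x)$, their mixed volume is $\frac1{m!}\int|\det(x_1,\dots,x_m)|\prod_id\mu_i(x_i)$ (Schneider, 2014, Section 5.3).

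3. Let $K,K'\subset\mathbb R^m$ be convex bodies with volumes $v,v'$, and let $v_1$ be the mixed volume $V(K,\dots,K,K')$. Minkowski's inequality is $v_1^m\ge v^{m-1}v'$. If $v,v'>0$ and $r$ is the largest number such that $K$ contains a translate of $rK'$, Diskant's inequality is
$$v_1^{m/(m-1)}-v\,v'^{1/(m-1)}\ge\big(v_1^{1/(m-1)}-r\,v'^{1/(m-1)}\big)^m$$
(Schneider, 2014, Section 7.2).

Write $\mathcal Rf(P)=\int_Pf$ for the Radon transform.

**Lemma 1.** *Let $f,h$ be probability densities supported in the centered ball of radius 2 in $\mathbb R^m$, with $m\ge2$. If $\phi_f=\phi_h$ almost everywhere, then $f=h$. If $f,h\le L'$, then*

$$\|\mathcal Rf-\mathcal Rh\|_{m+1}^{m+1}\le C\|\phi_f-\phi_h\|_1,\qquad \Big\|\int y\,(f-h)(y)\,dy\Big\|\le C\|\phi_f-\phi_h\|_1^{1/(m+1)},$$

*where $C$ depends only on $m$ and $L'$.*

**Proof.** Identify $P$ isometrically with $\mathbb R^{m-1}$ and lift $y\in P$ to $(1,y)\in\mathbb R^m$. Then $\Delta$ is the absolute determinant of the lifted points. For almost every $P$, let $Z_f$ be the zonoid with support function $v\mapsto\frac12\int_P|v^T(1,y)|f(y)\,dy$. Its volume is $\phi_f(P)/m!$, and its support function at the first coordinate vector equals $\mathcal Rf(P)/2$.

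Put $\phi_{f,h}=m!\,V(Z_f,\dots,Z_f,Z_h)$. This is the density of the hyperplane through $m-1$ draws from $f$ and one from $h$, so it integrates to one. Minkowski's inequality gives $\phi_{f,h}\ge\min(\phi_f,\phi_h)$. This minimum integrates to $1-\frac12\|\phi_f-\phi_h\|_1$, and so

$$\|\phi_{f,h}-\phi_h\|_1\le\|\phi_f-\phi_h\|_1.$$

Where $\mathcal Rh>0$ we have $\phi_h>0$. There, define

$$e=\frac{|\phi_f-\phi_h|+|\phi_{f,h}-\phi_h|}{\phi_h},\qquad\text{so that}\qquad\int e\,\phi_h\,dP\le2\|\phi_f-\phi_h\|_1. \tag{12}$$

Let $r$ be the largest number with $rZ_h\subseteq Z_f$. Both bodies are origin-symmetric, so allowing translations does not increase $r$. If $e\le1/2$, Diskant's inequality yields

$$r\ge\Big(\frac{\phi_{f,h}}{\phi_h}\Big)^{1/(m-1)}-\Big[\Big(\frac{\phi_{f,h}}{\phi_h}\Big)^{m/(m-1)}-\frac{\phi_f}{\phi_h}\Big]^{1/m}\ge1-Ce^{1/m}.$$

Hence $(1-r)_+^{m+1}\le Ce$, and this also holds trivially when $e>1/2$. Comparing support functions gives $\mathcal Rf\ge r\,\mathcal Rh$, so

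$$(\mathcal Rh-\mathcal Rf)_+^{m+1}\le C\,e\,(\mathcal Rh)^{m+1}. \tag{13}$$

If $\phi_f=\phi_h$, then (12), (13) and symmetry in $f,h$ give $\mathcal Rf=\mathcal Rh$. The Radon transform is injective, so $f=h$.

Now suppose that $h\le L'$. We need a crude form of the classical random simplex inequality. Draw $y_0,\dots,y_m$ independently from the density $h/\mathcal Rh$ on $P$. With probability at least $1/(m+1)$, the simplex omitting $y_0$ has the largest volume. By Cramer's rule, the barycentric coordinates of $y_0$ then lie in $[-1,1]$, which confines $y_0$ to a set of volume at most $2^{m-1}\Delta(y_1,\dots,y_m)$. Therefore

$$\frac1{m+1}\le\frac{2^{m-1}L'}{\mathcal Rh}\,\mathbb E\Delta=\frac{2^{m-1}L'\,\phi_h}{(\mathcal Rh)^{m+1}}.$$

Insert this in (13), integrate using (12), and exchange $f$ and $h$. This proves the first bound. The second follows from Hölder's inequality, because $\int t\theta\,\mathcal Rf\,dP$ is a fixed positive multiple of $\int yf(y)\,dy$. ∎

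**Proof of Theorem 2(a).** Let $E$ be a Borel set with $\Pr(X\in E)>0$. Given that all covariates in a batch lie in $E$, its compositions are i.i.d. from the law of $u$ given $X\in E$, which has a $\lambda$-density. For admissible $G$, the conditional law of $P_b$ is observable. By Lemma 1 it determines the conditional law of $Gu$.

Multiples of rows of admissible matrices are dense in $\mathbb R^J$, so the conditional characteristic function of $u$ is determined. Varying $E$ determines the law of $(X,u)$. ∎

**Proof of Theorem 2(b).** Take $W=u$ and $\delta=0$. In the first model, $u$ is uniform in both groups. In the second, its density relative to the uniform law is changed to $1+\tau(u_1-1/J)$ in one group. This raises the mean of $u_1$ and lowers the other means. We show that small mixing can hide the change when $\tau>0$ is small.

*Step 1: the domain.* Write $\mathbf U-J^{-1}\mathbf 1\mathbf 1^T$, in orthonormal coordinates on $\mathbf 1_J^\perp$, as an $m\times(J-1)$ matrix $Y$. Let $Y_c$ be $Y$ with its column means subtracted. Let $\mathcal O$ be the open set on which $\mathbf U$ has positive entries and $Y_c$ has rank $J-1$. Since $J\le m$, it has full measure. Let $D(Y)$ be the distance from $Y$ to $\partial\mathcal O$.

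Write the polar decomposition $Y_c=OS$, where $O:\mathbb R^{J-1}\to\mathbf 1_m^\perp$ is an isometry. Let $\alpha$ be half the inradius of the simplex. Along the segment $(1-t)Y+t\alpha O$, the centered matrix has smallest singular value at least $\alpha t$, and every row is at distance at least $\alpha t$ from the boundary of the simplex. Thus $D\ge\alpha t$ along the segment.

The segment ends on the compact manifold of matrices $\alpha O$. This manifold is connected if $J<m$ and has two components if $J=m$. Continuing within it to a fixed base point shows that each component of $\mathcal O$ is a John domain. The improved Poincaré inequality (Drelichman and Durán, 2008, Theorem 3.2) gives, on each component and for bounded locally Lipschitz $\psi$,

$$\inf_{t\in\mathbb R}\int|\psi-t|\le C\int D\,\|\nabla\psi\|. \tag{14}$$

*Step 2: a coupling.* Fix the covariates of a batch. The two laws of $Y$ are the uniform law $\mathbb P$ and $\mathbb P'=(1+\vartheta)\mathbb P$, with $\|\vartheta\|_\infty\le C\tau$. Since $m\ge3$, two wells share a covariate value. Swapping them preserves both laws and, if $J=m$, exchanges the two components. So $\vartheta$ integrates to zero on each component.

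On a component, let $\varrho$ be the length metric with density $1/D$. For a closed set $E$ and $\eta>0$, put

$$E^\eta=\{\varrho(\cdot,E)\le\eta\},\qquad\psi=(1-\varrho(\cdot,E)/\eta)_+.$$

Almost everywhere, $D\|\nabla\psi\|\le\eta^{-1}1_{E^\eta\setminus E}$. Writing $1_{E^\eta}=\psi+(1_{E^\eta}-\psi)$ and applying (14),

$$\Big|\int_{E^\eta}\vartheta\,d\mathbb P\Big|\le C\tau(1+\eta^{-1})\,\mathbb P(E^\eta\setminus E).$$

For small $\tau$ it follows that $\mathbb P(E)\le\mathbb P'(E^\eta)$ for all closed $E$. By Strassen's (1965) theorem, this implies that there is a coupling with $\varrho(Y,Y')\le\eta$ almost surely. Since $D$ is 1-Lipschitz,

$$\|Y'-Y\|\le(e^\eta-1)D(Y)\le(e^\eta-1)\,\sigma_{\min}(Y_c).$$

*Step 3: the mixing matrices.* Put $\mathbf C=I+(Y'-Y)Y_c^+$, where $Y_c^+$ is the pseudoinverse. Then $\mathbf C\mathbf 1=\mathbf 1$, $\mathbf C\mathbf U=\mathbf U'$ and $\|\mathbf C-I\|\le e^\eta-1$. Let

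$$\mathbf B_0=(1-\epsilon/2)I+\frac{\epsilon}{2m}\mathbf 1\mathbf 1^T.$$

For small $\eta$, both $\mathbf B_0\mathbf C$ and $\mathbf B_0$ are stochastic, with diagonal entries at least $1-\epsilon$. Use them in the first and second model, respectively. The library compositions then coincide. ∎

## 8 SI: Proofs of asymptotic results

**Proof of Theorem 3(a).** Rescaling $\tilde W$ by a constant, and $a$ by its inverse, we may assume that $\mathbb E\,\mathbf 1^T\tilde W=1$. The estimator depends only on the i.i.d. triples $\xi_b=(\mathcal X_b,H_b,q_{b0})$, which do not involve $z_b$ or $\mathbf A_b$.

*Step 1: population quantities.* Cramer's rule and Hadamard's inequality give $\|\gamma\Pi\|\le\sqrt m$. Hence $w(1,2,3)\in L^6$. This kernel involves batch 2 only through $H_2$. Define

$$\bar w(\xi_1,H_2)=\mathbb E[w(1,2,3)\mid\xi_1,\xi_2],\qquad K(H_1,H_2)=\mathbb E[\gamma\,\kappa(F)\mid H_1,H_2],$$

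and let $\Lambda(H_1)=\mathbb E[\mathbf 1^T\tilde W_{11}\mid H_1]>0$. The kernel $K$ is symmetric.

Apply (11) to both terms of (5). The vectors $\nu(F)$ cancel, and $\Pi$ fixes $H_1$ and annihilates $H_3$. Thus

$$\mathbb E[\bar w(\xi_1,H_2)\mid\mathcal X_1,H_1,H_2]=K(H_1,H_2)\,\omega(\mathcal X_1,H_1). \tag{15}$$

Put

$$d(H)=\mathbb E[\mathbf 1^T\bar w(\xi_1,H)]=\mathbb E[K(H,H_1)\Lambda(H_1)].$$

The support condition has the following consequence, obtained by drawing specimens one at a time.

(∗) Given any subspace of dimension at most $2m$, the span of a new batch meets it only at zero with positive probability.

By (∗), both $\mathbb E[\gamma(H,H_2,H_3)\Lambda(H_2)]$ and $\mathbb E\gamma(H,H_2,H_3)$ are positive for every $H$ of dimension between 1 and $m$. They are continuous on this compact union of Grassmannians. Also $\kappa(F)\ge\mathbb E[\mathbf 1^Ta/\|V\|]>0$. Consequently

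$$d\ge1/C,\qquad\Lambda(H_1)\le C\,\mathbb E[\mathbf 1^Tw(1,2,3)\mid H_1]\in L^6.$$

We may therefore define the following functions in $L^6$:

$$\Omega(\xi_1)=\frac{\mathbb E[\bar w(\xi_1,H_2)\Lambda(H_2)\mid\xi_1]}{d(H_1)},\qquad\pi=\mathbf 1^T\Omega.$$

By (15), $\mathbb E[\Omega(\xi_1)\mid\mathcal X_1,H_1]=\omega(\mathcal X_1,H_1)$. Hence $\mathbb E[\pi(\xi_1)\mid H_1]=\Lambda(H_1)$, and (10) gives

$$\mathbb E[\Omega_j(\xi_1)\mid\mathcal X_1]=\frac1m\sum_i\exp(X_{1i}^T\beta^{\circ j}). \tag{16}$$

*Step 2: the population equation has a unique solution.* Define a Hilbert–Schmidt operator on $L^2$ by

$$Tv(\xi_1)=\frac{\mathbb E[\mathbf 1^T\bar w(\xi_1,H_2)\,v(\xi_2)\mid\xi_1]}{d(H_1)},$$

and put $Mv=v-Tv+\mathbb Ev$. The function $Tv$ depends on $v$ only through $\mathbb E[v\mid H]$. Therefore $T\pi=T\Lambda=\pi$ and $M\pi=1$.

Suppose that $Mv=0$. The definition of $d$ gives $\mathbb E[d\,Tv]=\mathbb E[d\,v]$, so $\mathbb Ev=0$ and $v=Tv$. Write $\mathbb E[v\mid H]=\Lambda(H)s(H)$. Conditioning $v=Tv$ on $H_1$ and using (15),

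$$\mathbb E\big[K(H_1,H_2)\Lambda(H_2)\{s(H_1)-s(H_2)\}\mid H_1\big]=0.$$

Multiply by $\Lambda(H_1)\arctan s(H_1)$, take expectations and symmetrize. All terms are integrable because $\mathbb E[d\,|v|]<\infty$. We obtain

$$\mathbb E\big[K(H_1,H_2)\Lambda(H_1)\Lambda(H_2)\{s(H_1)-s(H_2)\}\{\arctan s(H_1)-\arctan s(H_2)\}\big]=0.$$

So $s(H_1)=s(H_2)$ almost surely on $\{K>0\}$. By (∗), $K(H,H')>0$ whenever $H\cap H'=\{0\}$. Again by (∗), given $H_1$ and $H_2$, a third span meets both only at zero with positive probability. Hence $s$ is constant.

Since $\mathbb Ev=0$, the constant is zero, and $v=Tv=0$. By the Fredholm alternative, $M$ is invertible, and $M^{-1}-I$ is Hilbert–Schmidt.

*Step 3: the sample equation is stable.* Write $\langle v,v'\rangle_n=n^{-1}\sum_bv_b^Tv_b'$, with norm $\|\cdot\|_n$. A subscript $b$ denotes evaluation at $\xi_b$.

Given $\xi_b$, the variable $\hat d_b$ is a U-statistic with mean $d_b$. Hoeffding's representation and the Marcinkiewicz–Zygmund inequality give $\mathbb E|\hat d_b-d_b|^6=O(n^{-3})$. A union bound and a variance calculation then give

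$$\max_b|\hat d_b-d_b|=o_p(1),\qquad\frac1{n^2}\sum_{b\ne c}\|\hat w_{bc}-\bar w(\xi_b,H_c)\|^2=o_p(1). \tag{17}$$

We next use a sampling argument of the kind found in Koltchinskii and Giné (2000). For a Hilbert–Schmidt kernel $S$, let $S_n$ have zero diagonal and off-diagonal entries $S(\xi_b,\xi_c)/(n-1)$. In Frobenius norm, $\mathbb E\|S_n\|^2\le2\|S\|_{\rm HS}^2$. For any two such kernels,

$$\|S'_nS_n-(S'S)_n\|=o_p(1).$$

For bounded finite-rank kernels this is the law of large numbers, and the preceding bound extends it to all kernels by approximation.

Take $S=M-I$ and $S'=M^{-1}-I$, so that $S+S'+S'S=0$. By (17), $\hat M=I+S_n+o_p(1)$ in operator norm. Thus $(I+S'_n)\hat M=I+o_p(1)$. So $\hat M$ is invertible with probability tending to one, and $\|\hat M^{-1}\|=O_p(1)$.

*Step 4: linearization.* Define

$$r_b=\frac1{(n-1)(n-2)}\sum_{c,l}\big\{w(b,c,l)\,\pi_c-\Omega_b\,\mathbf 1^Tw(c,b,l)\big\},$$

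where $b,c,l$ are distinct. Given $\xi_b$, this U-statistic has mean $d_b\Omega_b-\Omega_bd_b=0$. Its kernel is square integrable, so $\|r\|_n=O_p(n^{-1/2})$.

The definitions give two exact identities:

$$\{\hat M(\hat\pi-\pi)\}_b=\mathbf 1^Tr_b/\hat d_b+1-\langle1,\pi\rangle_n, \tag{18}$$

$$\hat d_b(\hat\Omega_b-\Omega_b)=r_b+\frac1{n-1}\sum_{c\ne b}\hat w_{bc}(\hat\pi_c-\pi_c). \tag{19}$$

With Step 3, these show that $\|\hat\pi-\pi\|_n$ and $\|\hat\Omega-\Omega\|_n$ are $O_p(n^{-1/2})$.

Fix $j$ and a bounded function $\psi(\mathcal X)$. Put

$$\Gamma(H)=\mathbb E[\psi(\mathcal X_1)\,\bar w_j(\xi_1,H)/d(H_1)],\qquad\varphi=(M^*)^{-1}\Gamma.$$

The identity $\varphi=\Gamma+T^*\varphi-\mathbb E\varphi$ shows that $\varphi\in L^6$. By (17), (19) and the law of large numbers in mean square,

$$\langle\psi,\hat\Omega_j-\Omega_j\rangle_n=\langle\psi/d,r_j\rangle_n+\langle\Gamma,\hat\pi-\pi\rangle_n+o_p(n^{-1/2}),$$

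where the subscript $j$ selects taxon $j$. In the same way, $\|\hat M^T\varphi-\Gamma\|_n=o_p(1)$. Substituting (18) yields

$$\langle\psi,\hat\Omega_j-\Omega_j\rangle_n=\frac1n\sum_b\frac{\psi_br_{bj}+\varphi_b\mathbf 1^Tr_b}{d_b}+(\mathbb E\varphi)\big(1-\langle1,\pi\rangle_n\big)+o_p(n^{-1/2}). \tag{20}$$

The leading term is a mean-zero U-statistic of order three. Its kernel is square integrable, because each term has at most three unbounded factors and each factor is in $L^6$.

*Step 5: least squares.* Write $\bar\mu_b(\theta)=m^{-1}\sum_ie^{X_{bi}^T\theta}$. By (16) and Step 4, the criterion (7), divided by $n$, converges uniformly in probability to a constant plus

$$\mathbb E\{\bar\mu_1(\theta)-\bar\mu_1(\beta^{\circ j})\}^2.$$

A sum of i.i.d. variables vanishes almost surely only if each term does. By Assumption 3, the unique minimizer is therefore $\beta^{\circ j}$, so $\hat\beta^j$ is consistent. The same reasoning shows that $\mathcal I_j=\mathbb E[\nabla\bar\mu_1\nabla\bar\mu_1^T]$ is nonsingular at $\beta^{\circ j}$.

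Expanding the first-order condition gives

$$\hat\beta^j-\beta^{\circ j}=\{\mathcal I_j+o_p(1)\}^{-1}\frac1n\sum_b\nabla\bar\mu_b(\beta^{\circ j})\{\hat\Omega_{bj}-\bar\mu_b(\beta^{\circ j})\}.$$

Apply (16) and (20), with $\psi$ ranging over the coordinates of $\nabla\bar\mu$. The central limit theorem for U-statistics (van der Vaart, 1998, Theorem 12.3), applied jointly over $j$, finishes the proof. ∎

**Proof of Theorem 3(b).** Since $\rho_F(q_{10})\ge\sigma$, the kernel $w$ and the functions $\Omega$ and $\pi$ now belong to $L^8$.

Let $\hat{\mathbf Q}_b$ contain the read proportions. Its row space is that of $\mathbf U_b+\mathbf B_b^{-1}(\hat{\mathbf Q}_b-\mathbf Q_b)$. Using counts therefore amounts to perturbing $\mathbf U_b$ and $q_{b0}$ by an amount $\zeta_b$ whose conditional second moment is at most $C/N$. Hoeffding's inequality gives $\max_b\zeta_b=O_p(\sqrt{\log n/N})$.

For a triple $(b,c,l)$, let $\sigma_{bcl}$ be the smaller of the two singular values formed with $q_{b0}$ and with $q_{l0}$. By Markov's inequality, all the $\sigma_{bcl}$ exceed $n^{-2/5}$ with probability tending to one. Thus $\max_b\zeta_b=o_p(\min\sigma_{bcl})$.

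Regard (5) as a function of the specimen and control compositions. The derivative formulas for log determinants and pseudoinverses show that $\log\gamma$, $\Pi$ and $\rho_F$ have derivatives of order $\sigma_{bcl}^{-1}$, $\sigma_{bcl}^{-2}$ and $\sigma_{bcl}^{-1}$, respectively. Since $\|\gamma\Pi\|\le\sqrt m$ and $\rho_F\ge\sigma_{bcl}$, with probability tending to one every $w(b,c,l)$ changes by at most

$$C(\zeta_b+\zeta_c+\zeta_l)\,\sigma_{bcl}^{-3}.$$

By Hölder's inequality, $\sigma_{123}^{-6}(1+\|\Omega_2\|^2)$ is integrable. The average squared changes in $\hat w_{bc}$, $\hat d_b$ and $r_b$ are therefore $O_p(1/N)=o_p(1/n)$. In particular, (17) persists and $r$ changes by $o_p(n^{-1/2})$. The identities (18) and (19) hold with the perturbed kernels, so Steps 3–5 give the same limit.

Finally, we verify the sufficient condition stated after the theorem. A row operation with bounded condition number replaces $q_{10}$ by the composition of $V_1$, which makes the $3m+1$ rows independent. Each row lies within distance $t$ of the span of the others with probability at most $Ct^9$. The smallest singular value is at least $(3m+1)^{-1/2}$ times the smallest of these distances. Hence $\Pr(\sigma\le t)\le Ct^9$. ∎

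For Theorem 4 we need a smoothing property of the map $f\mapsto\phi_f$. Let $s=(m-1)/2$, and let $\|\cdot\|_{-s}$ be the Sobolev norm of order $-s$ on $\mathbb R^m$.

**Lemma 2.** *If $f,h\le L'$ are as in Lemma 1, then $\|\phi_f-\phi_h\|_2\le C\|f-h\|_{-s}$.*

**Proof.** Put $v=f-h$. For points in $P=\{y:\theta^Ty=t\}$, write the affine hull of $y_2,\dots,y_m$ as $\{y\in P:\theta'^Ty=t'\}$, with $\theta'\perp\theta$ a unit vector. Then $\Delta$ equals $|\theta'^Ty_1-t'|$ times a bounded function of $y_2,\dots,y_m$.

Telescope the product that defines $\phi_f-\phi_h$, and apply the Blaschke–Petkantschin formula within $P$. This gives

$$|\phi_f-\phi_h|(P)\le C\int\!\!\int_{|t'|\le2}\Big|\int_P\tau(\theta'^Ty-t')\,v(y)\,dy\Big|\,dt'\,d\theta',$$

where $\tau$ is an even, compactly supported Lipschitz function equal to $|x|$ on $[-4,4]$.

As a function of $(t,t')$, the inner integral has Fourier transform $\hat v(x\theta+x'\theta')\,\hat\tau(x')$, and $|\hat\tau(x')|\le C/(1+|x'|)$. Let $A(r)$ be the average of $|\hat v|^2$ over the sphere of radius $r$. Apply the Cauchy–Schwarz inequality and Plancherel's theorem, and average over $(\theta,\theta')$:

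$$\|\phi_f-\phi_h\|_2^2\le C\iint\frac{A\big(\sqrt{x^2+x'^2}\big)}{1+x'^2}\,dx\,dx'\le C\int_0^\infty A(r)\,dr=C\int|\hat v(\xi)|^2\|\xi\|^{1-m}\,d\xi.$$

The region $\|\xi\|>1$ contributes at most $C\|v\|_{-s}^2$. So does the region $\|\xi\|\le1$, because $\|\xi\|^{1-m}$ is integrable there and the bounded support of $v$ gives $\sup_{\|\xi\|\le1}|\hat v(\xi)|\le C\|v\|_{-s}$. ∎

**Proof of Theorem 4.** Fix $G$ and $k$. Tilt the specimen law by $2+X_k\in[1,3]$, and let $f$ be the resulting density of $Gu$. It is supported in the unit ball and bounded by a known constant $L'$. Tilting a batch by $\chi_b$ tilts its specimens independently, so

$$\mathbb E[\chi_b\psi(P_b)]=\mathbb E\chi_b\int\psi\,\phi_f\,dP\qquad\text{for bounded }\psi. \tag{21}$$

*Step 1: the set $\mathcal G$.* Put $\eta=\min(n,N)^{-1/8}$. Consider all densities on the unit ball that are bounded by $L'$. They form a bounded subset of $L^2$ with common compact support. Such a set has an $\eta$-net in $\|\cdot\|_{-s}$ of log cardinality at most $C\eta^{-m/s}\le C\eta^{-4}$ (Edmunds and Triebel, 1996, Section 3.3).

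Form $\mathcal G$ by convolving each member of the net with a fixed smooth probability kernel, rescaled to have radius $\eta^2$. The Fourier multiplier of the resulting change has squared modulus at most $C\eta^2\|\xi\|$. Since $s\ge1/2$, each density moves by at most $C\eta$ in $\|\cdot\|_{-s}$. By Lemma 2,

$$\min_{h\in\mathcal G}\|\phi_h-\phi_f\|_2\le C\eta.$$

Every $h\in\mathcal G$ is $C\eta^{-2}$-Lipschitz. Moving one hyperplane onto another by a rigid motion shows that $\phi_h$ is $C\eta^{-2}$-Lipschitz in $(\theta,t)$. It is also bounded by $C$.

*Step 2: sequencing error.* Apply $\mathbf B_b^{-1}$ to the projected read proportions. Its rows sum to one, so the resulting points lie in $\hat P_b$. They are within distance $\zeta_b$ of the points $Gu_{bi}$, where $\zeta_b$ has conditional mean at most $CN^{-1/2}$.

Let $\Delta_b=\Delta(Gu_{b1},\dots,Gu_{bm})$. The edge matrix of this simplex has smallest singular value at least $\Delta_b/C$. So, for a suitable choice of sign, the parameters $(\theta,t)$ of $\hat P_b$ and $P_b$ differ by at most $C\zeta_b/\Delta_b$.

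If $f_0$ is the untilted density of $Gu$, the Blaschke–Petkantschin formula gives $\mathbb E\Delta_b^{-1}=\int(\mathcal Rf_0)^m\,dP\le C$. Therefore

$$\mathbb E\max_{h\in\mathcal G}|\phi_h(\hat P_b)-\phi_h(P_b)|\le C\eta^{-2}N^{-1/2}.$$

*Step 3: the risk bound.* The definition (8) implies

$$\|\phi_{\hat f}-\phi_f\|_2^2\le C\eta^2+4\max_{h\in\mathcal G}\Big|\frac{\sum_b\chi_b\phi_h(\hat P_b)}{\sum_b\chi_b}-\int\phi_h\phi_f\,dP\Big|.$$

The pairs $(\chi_b,P_b)$ are i.i.d., with $1\le\chi_b\le3^m$. By (21), Hoeffding's maximal inequality and Step 2, the maximum has expectation at most $C\eta^{-2}(n^{-1/2}+N^{-1/2})\le C\eta^2$.

Hyperplanes that meet the ball of radius 2 have finite measure, so $\mathbb E\|\phi_{\hat f}-\phi_f\|_1\le C\eta$. By Lemma 1 and Jensen's inequality, the mean of $\hat f$ has expected error at most $C\eta^{1/(m+1)}$. Combining the finitely many pairs $(G,k)$ gives

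$$\mathbb E\|\hat\Psi-\Psi\|\le C\eta^{1/(m+1)}.$$

By Assumption 3, the population version of (9) is strongly concave on $\Theta^\star$. By (4), its gradient vanishes at $\beta^\star$. The first-order condition for $\tilde\beta$ therefore bounds $\|\tilde\beta-\beta^\star\|$ by $C$ times the largest difference between the sample and population gradients.

This difference is at most $\|\hat\Psi-\Psi\|$ plus the supremum of a centered empirical average over a bounded Lipschitz parametric class. The latter has expectation at most $Cn^{-1/2}$, and the theorem follows. ∎
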